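# Worst-case barcode size of lattice data reduction for Topological Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Refined Characteristic Lattice Algorithm (RCLA) of Choi, Oh, Park and Yang keeps one point from each sufficiently populated cube of a grid of mesh $\delta$. Its stability theorem covers all homological degrees, however that point is chosen. The theorem does not say how large the Vietoris–Rips barcode of the output can be, or how small a better reduction could make it.

We answer both questions for point clouds in the unit cube of $\mathbb R^m$, with $m\ge2$ fixed, $\delta\to0$, and bars counted over all degrees. The worst-case number of bars is $\exp\Theta(\delta^{-(m-1)})$ when data points are kept, and $\exp\Theta(\delta^{-m(m-1)/(m+1)})$ when cube centers are kept. No fixed pointwise rounding of the same accuracy improves the second exponent. Every method with bottleneck error at most $\sqrt m\,\delta$ in all degrees must produce $\exp\Omega(\delta^{-(m-1)/2})$ bars on some input. We attain this bound with a non-Euclidean output. Keeping a suitable random point of each cube attains it in expectation, up to a factor $(\log\delta^{-1})^{(m-1)/2}$ in the exponent.

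*Keywords:* Persistent homology, Data reduction, Vietoris–Rips complex, Lattice polytopes, Lower bounds.

## 1. Introduction

Persistent homology describes the shape of a point cloud by one barcode in each degree. The Vietoris–Rips filtration of $N$ points has $2^N-1$ simplices, so large datasets are reduced before it is built. Lattice methods are among the simplest reductions. The Characteristic Lattice Algorithm (CLA) [8] keeps one point from every occupied cube of a grid of mesh $\delta$. Its refinement RCLA, due to Choi, Oh, Park and Yang [9], uses only the cubes that contain at least $k$ points.

For a sample $X_{\mathrm{shape}}$ observed in homogeneous Poisson noise, they give an explicit lower bound on the probability that the output $Y$ satisfies

$$d_B\big(B_q(X_{\mathrm{shape}}),B_q(Y)\big)\le\sqrt m\,\delta\qquad\text{for all }q\ge0.\tag{1.1}$$

They also show that moving the representatives to the cube centers changes each barcode by at most $\sqrt m\,\delta/2$, and they use centers in their implementation.

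These results measure the accuracy of the reduction. We study how much it saves, and how much could be saved subject to (1.1). Let $T(Y)$ be the number of bars of $Y$ in all degrees, and let $h(Y)$ be the highest degree that contains a bar. A filtered complex with the same barcodes has at least $T(Y)$ cells and dimension at least $h(Y)$.

In the unit cube, counting output points gives $\log T(Y)=O(\delta^{-m})$, and we know of no better earlier bound. Approximations based on nets [16, 18] have size bounds that depend on the accuracy as $\delta^{-O(mq)}$ in degree $q\geq 1$. For Čech filtrations, digitization removes $q$ from this exponent [11]. In the other direction, Goff [15] constructed Euclidean Vietoris–Rips complexes on $N$ points whose $q$th Betti number has order at least $N^{(q+1)/2}$. McCabe [17] proved that approximating the filtration of a general metric space within a factor below $\sqrt2$ can require size exponential in $N$. These lower bounds are stated in terms of $N$ and do not determine the dependence on the accuracy in a fixed dimension.

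We determine that dependence for data in the unit cube, with $m\ge2$ fixed. In each row of Table 1, the worst-case values of both $\log T$ and $h$ are $\Theta(\delta^{-a})$.

| Output | $a$ | $m=2$ | $m=3$ |
|---|---|---|---|
| RCLA keeping data points | $m-1$ | $1$ | $2$ |
| RCLA keeping centers | $m(m-1)/(m+1)$ | $2/3$ | $3/2$ |
| Best finite metric space satisfying (1.1) | $(m-1)/2$ | $1/2$ | $1$ |

**Table 1.** The three exponents.

More precisely, we prove the following.

1. The barcodes of a Euclidean point cloud are carried by its empty convex polytopes. This gives the upper bounds in the first two rows (Section 3).
2. Both bounds are sharp. The second lower bound holds for every fixed map that moves points by at most $\sqrt m\,\delta$, already for inputs within Hausdorff distance $O(\delta)$ of a round sphere. On a subset of a circle, rounding to centers can turn polynomially many bars into $\exp\Omega(\delta^{-2/3})$ bars (Section 4.2).
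3. No method satisfying (1.1) improves the third row. In each fixed odd degree $q$, such a method must produce $\Omega(\delta^{-(m-1)(q+1)/4})$ bars on some input (Section 4.3).
4. A second rounding, in a maximum norm, attains the third row. Independent random representatives keep the output in $\mathbb R^m$ and give $\log\mathbf E\,T=O\big((\delta^{-1}\log\delta^{-1})^{(m-1)/2}\big)$. Both variants keep the guarantee of [9] (Section 5).

Table 1 concerns the worst case over all degrees. We claim no such separation in degrees $0$ and $1$, which are the ones used in the experiments of [9].

Section 2 collects the results that we quote. Sections 3 and 4 contain the upper and lower bounds. Section 5 applies the same ideas to the design of reductions, and Section 6 lists what remains open.

## 2. Preliminaries

Throughout, $m\ge2$, $\mathcal D=[0,1)^m$, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. Homology has coefficients in any field. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. We assume that $1/\delta$ is an integer, sufficiently large in terms of $m$, and we put

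$$\kappa=\frac{m(m-1)}{m+1}.$$

For a finite metric space $Y$, let $R_t(Y)$ be the complex of nonempty subsets of diameter at most $t$. As in [9], the barcode $B_q(Y)$ is that of the filtration $VR_\varepsilon(Y)=R_{2\varepsilon}(Y)$. Bars are counted with multiplicity, and

$$T(Y)=\sum_{q\ge0}|B_q(Y)|,\qquad h(Y)=\max\{q:B_q(Y)\neq\varnothing\}.$$

In the bottleneck distance $d_B$, an unmatched bar costs half its length. Hence, for a finite barcode $B$,

$$d_B(B,B')\le\varepsilon\quad\Longrightarrow\quad |B'|\ge\#\{\text{bars of }B\text{ longer than }2\varepsilon\}.\tag{2.1}$$

**Proposition 2.1** ([7]). *For finite metric spaces $X$ and $Y$ and every $q\geq0$, we have $d_B(B_q(X),B_q(Y))\le d_{GH}(X,Y)$.*

For subsets of $\mathbb R^m$, the Gromov–Hausdorff distance $d_{GH}$ is at most the Hausdorff distance $d_H$. It is at most $\eta/2$ if some surjection $X\to Y$ changes every distance by at most $\eta$.

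**Proposition 2.2** (Bronshtein [5]). *Let $0<\gamma\le1$. Every family of nonempty compact convex subsets of $m(m+1)\mathbb B$ contains a $\gamma$-net for $d_H$ with at most $\exp(C\gamma^{-(m-1)/2})$ members.*

**Proposition 2.3** (Bárány and Vershik [3]). *Let $v\ge1$. The $m$-dimensional convex polytopes with vertices in $\mathbb Z^m$ and volume at most $v$ form at most $\exp(Cv^{(m-1)/(m+1)})$ classes under the affine automorphisms of $\mathbb Z^m$.*

The same exponent appears in Andrews' bound [2] on the number of vertices of such a polytope.

**Proposition 2.4** (Adamaszek and Adams [1]). *If $X$ is a nonempty finite subset of a circle, then each $R_t(X)$ with $t\geq0$ is homotopy equivalent to a point, an odd-dimensional sphere, or a wedge of fewer than $|X|$ spheres of one even dimension.*

## 3. The Barcode of the Reduced Data

In this section we bound $T$ and $h$ for the two kinds of representatives considered in [9].

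### 3.1. RCLA and its representatives

Partition $\mathcal D$ into $\delta^{-m}$ half-open cubes of side $\delta$. Given a finite set $X\subset\mathcal D$ and an integer $k\ge1$, call a cube $Q$ *retained* if $|Q\cap X|\ge k$. We disregard the trivial case in which no cube is retained.

Write $X^*_{\delta,k}$ for any set consisting of one point of each retained cube. Write $X^c_{\delta,k}$ for the set of their centers $x_Q$. The case $k=1$ is CLA.

In the model of [9], $X=X_{\mathrm{shape}}\cup X_{\mathrm{noise}}$, where $X_{\mathrm{noise}}$ is a homogeneous Poisson process. Let $\alpha$ be the probability that some cube disjoint from $X_{\mathrm{shape}}$ is retained. Let $\beta$ be the probability that some cube meeting $X_{\mathrm{shape}}$ is discarded. The event

$$\mathcal E=\{\text{the retained cubes are exactly those that meet }X_{\mathrm{shape}}\}$$

has probability at least $1-\alpha-\beta$. On this event,

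$$d_H(X_{\mathrm{shape}},X^*_{\delta,k})\le\sqrt m\,\delta,\qquad d_H(X_{\mathrm{shape}},X^c_{\delta,k})\le\tfrac12\sqrt m\,\delta.\tag{3.1}$$

The stability theorem of [9] follows from the first inequality and Proposition 2.1. Our upper bounds hold for every input, and therefore for every realization of the noise.

### 3.2. Upper bounds for RCLA

**Definition 3.1.** Let $Y\subset\mathbb R^m$ be finite. A nonempty set $A\subseteq Y$ is *free* if every point of $Y\cap\operatorname{conv}A$ is a vertex of $\operatorname{conv}A$. The family of free sets is denoted by $F(Y)$.

Every nonempty subset of a free set is free, so $F(Y)$ is a simplicial complex. It was studied by Edelman and Reiner [13]. We relate it to the Vietoris–Rips filtration by collapsing intervals of simplices, the technique used for Čech and Delaunay complexes in [4].

**Lemma 3.2.** *For every $t$, the complex $R_t(Y)$ collapses to $R_t(Y)\cap F(Y)$. Consequently,*

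$$T(Y)\le|F(Y)|\qquad\text{and}\qquad h(Y)\le\log_2|F(Y)|.$$

*Proof.* Group the simplices of $R_t(Y)$ by their convex hull $K$. A set and its convex hull have the same diameter. Hence the group of $K$ is the whole interval

$$\{A:\ \operatorname{vert}K\subseteq A\subseteq Y\cap K\}.$$

If this interval has one member, that member is free. Otherwise none of its members is free.

Remove the intervals of the second kind one at a time, always choosing a hull $K$ that is maximal under inclusion among them. Consider a remaining simplex that contains $\operatorname{vert}K$. It is not free, because its subset $\operatorname{vert}K$ is not free. Its hull contains $K$, so by maximality its hull equals $K$. Thus $Y\cap K$ is the only maximal simplex containing its proper face $\operatorname{vert}K$, and the removal is a collapse.

The inclusions $R_t(Y)\cap F(Y)\subseteq R_t(Y)$ therefore induce an isomorphism of persistence modules. It follows that $|B_q(Y)|$ is at most the number of free sets with $q+1$ points. This gives the first inequality. Such a set has at least $2^q$ nonempty subsets, all of them free, which gives the second. ∎

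**Theorem 3.3.** *For every finite $X\subset\mathcal D$, every $k\ge1$, and every choice of representatives,*

$$|F(X^*_{\delta,k})|\le\exp\big(C\delta^{-(m-1)}\big)\qquad\text{and}\qquad|F(X^c_{\delta,k})|\le\exp\big(C\delta^{-\kappa}\big).$$

*Hence $\log T$ and $h$ are $O(\delta^{-(m-1)})$ for $X^*_{\delta,k}$ and $O(\delta^{-\kappa})$ for $X^c_{\delta,k}$.*

*Proof.* Let $A$ be a free subset of $X^*_{\delta,k}$ and let $K=\operatorname{conv}A$. Let $\mathcal S$ be the set of cubes whose closures meet the boundary $\partial K$, taken in $\mathbb R^m$.

We first bound $|\mathcal S|$. Choose an outer normal at each point of $\partial K$. Classify the point by the index $i$ and the sign of a coordinate of this normal with largest absolute value. Suppose that two points of the same class lie in one closed column of cubes parallel to the $i$th axis. Their two supporting inequalities show that their $i$th coordinates differ by at most $(m-1)\delta$. Therefore

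$$|\mathcal S|\le L:=2m(m+1)\delta^{1-m}.$$

Since $m\ge2$, the set $\partial K$ is connected. So $\mathcal S$ is connected when cubes with intersecting closures are declared adjacent. By traversing a spanning tree, we can describe $\mathcal S$ by a starting cube and $2L$ steps, each with at most $3^m$ choices, including staying in place. The set $A$ is determined by its cubes, which form a subset of $\mathcal S$. Thus there are at most $\delta^{-m}3^{2mL}2^L$ free sets.

For the second bound, put $n=1/\delta$ and identify the centers with $G=\{0,\dots,n-1\}^m$. By Proposition 2.3, the $m$-dimensional polytopes with vertices in $G$ form at most $\exp(Cn^\kappa)$ classes. Each class contains at most $n^{m(m+1)}$ of them, because an affine map is determined by the images of $m+1$ affinely independent vertices.

If a free set has a lower-dimensional hull, add a point of $G$ outside its affine span. The new hull is a pyramid, and all old vertices remain vertices. After at most $m$ additions the hull is $m$-dimensional. So every free set arises from the vertex set of one of these polytopes by deleting at most $m$ points. The number of free sets is at most

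$$\exp(Cn^\kappa)\,n^{m(m+1)}(n^m+1)^m,$$

which has the required form. ∎

**Remark 3.4.** The complex $F(Y)$ can be listed by enlarging free sets one point at a time. By Carathéodory's theorem, each test takes polynomially many operations for fixed $m$. Matrix reduction then gives all barcodes of $X^c_{\delta,k}$ exactly in $\exp O(\delta^{-\kappa})$ arithmetic operations.

## 4. Extremal Examples

All our lower bounds come from one configuration, used at three different scales.

### 4.1. Data

The combinatorial pattern is a join of complexes, each made of two simplices connected by a matching. This way of producing large Betti numbers goes back to Goff [15]. We need a realization that tolerates as much displacement as possible.

**Definition 4.1.** A *ladder* consists of a unit vector $u$, numbers $0<\theta\le s\le\frac12$, and a set $V\subset u^\perp\cap s\mathbb B$ of at least two points with mutual distances at least $\theta$. Its *windows* are the convex sets

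$$\pm\Big(1-\frac{\theta^2}{16}\Big)u+v+\Big\{y:\ |y|\le\frac{\theta}{100},\ |\langle y,u\rangle|\le\frac{\theta^2}{100}\Big\},\qquad v\in V.$$

We use the following terms.

- The windows with the same sign form an *end*. The two windows with the same $v$ form a *rung*.
- A ladder is *simple of width $\theta$* if $s=\theta$ and $V=\{0,\pm\theta e\}$ for a unit vector $e\perp u$.
- A family of ladders is *separated* if $|u_i\pm u_j|\ge3(s_i+s_j)$ for both signs and all $i\neq j$.
- A *selection* consists of one point from each window of the family.

Comparing areas of spherical caps shows that a maximal separated family with a common value of $s$ has between $c_0s^{1-m}$ and $Cs^{1-m}$ members. We fix such a constant $c_0\le2^{1-m}$.

**Lemma 4.2.** *Let $Y_0$ be a selection from a separated family of $M$ ladders. Put $\theta_0=\min_i\theta_i$ and $b=\prod_i(|V_i|-1)$.*

1. *A point $x$ in a window of sign $\pm$ satisfies $|x\mp u|\le1.1s$, $\big||x|^2-1\big|\le1.1s^2$ and $\big||x|-1\big|\le s^2$. Points in different windows are at least $0.98\,\theta_0$ apart.*
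2. *The map $H_{2M-1}(R_2(Y_0))\to H_{2M-1}(R_{2+\theta_0^2/12}(Y_0))$ has rank at least $b$.*
3. *Let $Y\supseteq Y_0$ be finite. Suppose that each point of $Y\setminus Y_0$ is at distance greater than $2$ from all selected points of some end. Then $\dim H_{2M-1}(R_2(Y))\ge b$.*

*Proof.* Write $x=\pm ru+v+y$ with $r=1-\theta^2/16$. The first three estimates follow from $|v+y|\le1.01s$ and

$$|x|^2=r^2\pm2r\langle u,y\rangle+|v+y|^2.$$

We now consider the possible pairs of selected points. Two points of the same end are at a distance between $0.98\,\theta$ and $2.2s<2$.

If $x$ and $x'$ belong to different ladders $i$ and $j$, then $|x\pm x'|\ge1.9(s_i+s_j)$. The parallelogram law gives

$$|x-x'|^2=2|x|^2+2|x'|^2-|x+x'|^2\le4+2.2(s_i^2+s_j^2)-3.6(s_i+s_j)^2<4.$$

Finally, let $x=ru+v+y$ and $x'=-ru+v'+y'$ lie at opposite ends of one ladder. Then

$$|x-x'|^2=4-\frac{\theta^2}{2}+\frac{\theta^4}{64}+4r\langle u,y-y'\rangle+|v-v'+y-y'|^2.$$

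The inner product term has absolute value at most $0.08\,\theta^2$, and $|y-y'|\le0.02\,\theta$. If $v=v'$, the right side lies between $1$ and $4$. If $v\neq v'$, it is at least $4+0.38\,\theta^2$, which exceeds $(2+\theta^2/12)^2$. This completes the proof of (1).

It also shows that, for $2\le t\le2+\theta_0^2/12$, the only non-edges of $R_t(Y_0)$ join opposite ends of different rungs of one ladder.

Number the rungs of each ladder starting from $0$. There are $b$ sequences $J=(j_1,\dots,j_M)$ with $1\le j_i<|V_i|$. Let $\tau_J$ be the simplex formed by rung $j_i$ of ladder $i$, for all $i$. It has $2M$ vertices. It is maximal, because every other selected point is non-adjacent to one vertex of the chosen rung in its own ladder.

In ladder $i$, the rungs $0$ and $j_i$ span an induced $4$-cycle. The join of these $M$ cycles is a $(2M-1)$-sphere in $R_2(Y_0)$. Its fundamental cycle $z_J$ has coefficient $\pm1$ on $\tau_J$ and coefficient $0$ on $\tau_{J'}$ for $J'\neq J$. A boundary has coefficient $0$ on every maximal simplex. Hence the classes $[z_J]$ are linearly independent throughout the stated range of $t$, which proves (2).

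Under the hypothesis of (3), each $\tau_J$ is still maximal in $R_2(Y)$, since it contains a point of every end. The same argument applies. ∎

A *placement* is a map $g(x)=z+\frac14\rho x$ with $z\in[0.4,0.6]^m$ and $\rho\in O(m)$. It sends $\frac32\mathbb B$, and hence every window, into $\mathcal D$. Recalling that $VR_\varepsilon=R_{2\varepsilon}$, we obtain from Lemma 4.2(2) that

$$B_{2M-1}(g(Y_0))\text{ contains at least }b\text{ bars longer than }\theta_0^2/96.\tag{4.1}$$

### 4.2. Lower bounds for RCLA

When data points are kept, it suffices to put different windows in different cubes.

**Theorem 4.3.** *For every $k\geq1$ there are a finite set $X\subset\mathcal D$ and an integer $M\ge c\delta^{-(m-1)}$ with the following property. Whenever the representatives are chosen from $X$, the set $X^*_{\delta,k}$ has at least $2^M$ bars in degree $2M-1$.*

*Proof.* Take a maximal separated family of simple ladders of width $5\sqrt m\,\delta$, and any placement $g$. By Lemma 4.2(1), the images of different windows are more than $\sqrt m\,\delta$ apart, so no cube meets two of them. Each image has nonempty interior. We may therefore choose $k$ points in it that lie in a single cube. Let $X$ consist of all these points. Every choice of representatives from $X$ is the image of a selection, and (4.1) applies. ∎

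For centers, the windows must contain lattice points. We treat a more general situation. A *rounding map* is any map $\pi:\mathcal D\to\mathbb R^m$ with $|\pi(x)-x|\le\sqrt m\,\delta$ for all $x$. This covers rounding to any lattice or other fixed set with this accuracy.

Valtr [19] and Bukh and Dong [6] found large subsets in convex position inside dense point sets by placing a sphere at random. The next lemma is a variant of the second moment estimate in [6, Lemma 4]. That estimate gives a positive hitting probability. We need a probability close to one, because six windows must be hit together.

**Lemma 4.4.** *Let $1/\ell$ be a positive integer. Let $Z\subset\mathbb R^m$ be $\mathbb Z^m$-periodic, with exactly one point in each half-open cube of the grid of mesh $\ell$. Let $P$ be a convex body of volume $\nu\ell^m$, where $\nu\ge1$. If $z\in\mathcal D$ and $\rho\in O(m)$ are independent and uniformly distributed, then*

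$$\mathbf P\big(Z\cap(z+\rho P)=\varnothing\big)\le C\nu^{-1/(m+1)}.$$

*Proof.* Put $N=|Z\cap(z+\rho P)|$. Define $\varphi$ by

$$\varphi(|v|)=\mathbf E\operatorname{vol}\big(\rho P\cap(\rho P+v)\big),$$

which is possible by rotation invariance. Since $P$ is convex, $\varphi$ is nonincreasing. Moreover, $\varphi\le\operatorname{vol}P$ and $\int_{\mathbb R^m}\varphi(|v|)\,dv=(\operatorname{vol}P)^2$. By periodicity,

$$\mathbf EN=\nu,\qquad\mathbf EN^2=\sum_{x\in Z\cap\mathcal D}\ \sum_{y\in Z}\varphi(|x-y|).$$

Fix $x$ and put $\Lambda=\nu^{1/(m+1)}$. At most $C\Lambda^m$ points $y\in Z$ lie within distance $\Lambda\sqrt m\,\ell$ of $x$. They contribute at most $C\Lambda^m\operatorname{vol}P$ to the inner sum.

For any other $y$, every point $y'$ in the cube of $y$ satisfies $|x-y'|\le(1+1/\Lambda)|x-y|$. Averaging over that cube, we see that these points contribute at most

$$\ell^{-m}\int_{\mathbb R^m}\varphi\Big(\frac{|x-y'|}{1+1/\Lambda}\Big)\,dy'=\ell^{-m}(1+1/\Lambda)^m(\operatorname{vol}P)^2.$$

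There are $\ell^{-m}$ choices of $x$, so $\mathbf EN^2\le C\Lambda^m\nu+(1+1/\Lambda)^m\nu^2$. Chebyshev's inequality gives $\mathbf P(N=0)\le\operatorname{Var}(N)/\nu^2\le C/\Lambda$. ∎

**Lemma 4.5.** *There is a constant $C_0$ such that the following holds with $\theta=C_0\delta^{m/(m+1)}$. For every rounding map $\pi$, there are a placement $g$ and a separated family of $M$ simple ladders of width $\theta$, with $c\delta^{-\kappa}\le M\le C\delta^{-\kappa}$, such that the image of every window meets $\pi(\mathcal D)$.*

*Proof.* Choose $\ell\in[3\sqrt m\,\delta,\,6\sqrt m\,\delta]$ with $1/\ell$ an integer. For each cube of the $\ell$-grid in $\mathcal D$, the image of its center under $\pi$ lies in the same cube. Extend these images periodically to a set $Z$. Then $Z\cap\mathcal D\subseteq\pi(\mathcal D)$.

Take a maximal separated family of simple ladders of width $\theta$. Each window $W$ has volume at least $c\theta^{m+1}=cC_0^{m+1}\delta^m$, where $c$ does not depend on $C_0$. Apply Lemma 4.4 to $P=\frac14W$, and condition on the event $z\in[0.4,0.6]^m$, which has probability $5^{-m}$. If $C_0$ is large enough, a uniformly random placement satisfies

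$$\mathbf P\big(g(W)\cap Z=\varnothing\big)\le\tfrac1{12}.$$

So all six windows of a given ladder are hit with probability at least $\frac12$. For some placement, this happens for at least half of the ladders. Keep those ladders. Their number has order $\theta^{1-m}$, which is the order of $\delta^{-\kappa}$. ∎

We now complete this configuration to a dense sample near a sphere.

**Theorem 4.6.** *For every rounding map $\pi$, there are a finite set $X\subset\mathcal D$ and an integer $M\ge c\delta^{-\kappa}$ such that $\pi(X)$ has at least $2^M$ bars in degree $2M-1$. The set $X$ can be taken within Hausdorff distance $C\delta$ of a round sphere of radius $\frac14$.*

*For every $k\geq1$, the same statement holds with $X^c_{\delta,k}$ in place of $\pi(X)$.*

*Proof.* Start with the family and the placement of Lemma 4.5. Define $\vartheta>0$ by $\vartheta^2=400\sqrt m\,\delta$. Then $\vartheta\ge\theta$, since $\delta$ is small. On $\frac32\mathbb B$, the map $\tilde\pi=g^{-1}\pi g$ moves points by at most $\vartheta^2/100$.

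Add simple ladders of width $\vartheta$ for as long as the family stays separated, and let $M$ be the final number of ladders. Each new window contains the image of its center under $\tilde\pi$. Hence there is a selection $Y_0$ with $g(Y_0)\subseteq\pi(\mathcal D)$. By maximality, every unit vector is within $6\vartheta$ of some $\pm u_i$.

Let $\Omega$ be a finite $\delta$-net of the unit sphere, and put

$$y_\omega=\tilde\pi\big((1+30\vartheta^2)\,\omega\big),\qquad Y=Y_0\cup\{y_\omega:\omega\in\Omega\}.$$

Then $\langle y_\omega,\omega\rangle\ge1+29\vartheta^2$. By Lemma 4.2(1), there is an end whose selected points $x$ all satisfy $|x+\omega|\le7.1\,\vartheta$. For these points,

$$-2\langle x,\omega\rangle=|x|^2+1-|x+\omega|^2\ge2-52\,\vartheta^2.$$

Therefore $|y_\omega-x|\ge\langle y_\omega-x,\omega\rangle\ge2+3\vartheta^2$. By Lemma 4.2(3), the set $g(Y)$ has at least $2^M$ bars in degree $2M-1$.

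The set $g(Y)$ lies in $\pi(\mathcal D)$ and is within Hausdorff distance $C\delta$ of the sphere $g(\partial\mathbb B)$. Let $X$ contain one preimage of each of its points.

For the last statement, take $\pi(x)=x_Q$ for $x\in Q$. Let $X$ contain $k$ points of each cube whose center belongs to $g(Y)$. ∎

Theorems 3.3, 4.3 and 4.6 prove the first two rows of Table 1. The next example shows that the reduction itself can create almost all the bars.

**Corollary 4.7.** *Let $m=2$. For every $k\geq1$ there is a finite subset $X$ of a round circle in $\mathcal D$ with*

$$T(X)\le Ck^3\delta^{-2}\qquad\text{and}\qquad T(X^c_{\delta,k})\ge2^{c\delta^{-2/3}}.$$

*Proof.* Apply Lemma 4.5 to rounding to centers. We obtain a selection $Y_0$ such that $g(Y_0)$ consists of $6M$ centers. By Lemma 4.2(1), each of them is within $\theta^2/4=O(\delta^{4/3})$ of the circle $g(\partial\mathbb B)$. The circle therefore passes through the interior of each corresponding square. Choose $k$ points of the circle in each of these squares to form $X$. Then $X^c_{\delta,k}=g(Y_0)$, and (4.1) gives the lower bound.

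The filtration of $X$ contains at most $|X|^2$ different complexes. By Proposition 2.4, the sum of the Betti numbers of each is at most $|X|$. Hence $T(X)\le|X|^3=(6kM)^3\le Ck^3\delta^{-2}$. ∎

**Remark 4.8.** If the input for $X^c_{\delta,k}$ in Theorem 4.6 or Corollary 4.7 is used as $X_{\mathrm{shape}}$, then $\beta=0$. The same output therefore occurs under Poisson noise with probability $1-\alpha$.

Shifting the grid at random does not help. For $k=1$, take the bad set of centers itself as input. Rounding it to any translate of the grid returns a translate of the same set.

### 4.3. Lower bounds for arbitrary methods

When $\theta$ has order $\sqrt\delta$, the bars in (4.1) are too long for any accurate method to discard.

**Theorem 4.9.** *Let $\varepsilon>0$, and let $M$ be an integer with $1\le M\le c\varepsilon^{-(m-1)/2}$. There is a finite set $X\subset\mathcal D$ that has at least*

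$$\Big(\max\Big\{2,\ \frac{c\,\varepsilon^{-(m-1)/2}}{M}\Big\}\Big)^{M}$$

*bars longer than $2\varepsilon$ in degree $2M-1$. Every barcode within bottleneck distance $\varepsilon$ of $B_{2M-1}(X)$ has at least this many bars.*

*Proof.* Put $\theta=\sqrt{192\,\varepsilon}$ and $s=(c_0/M)^{1/(m-1)}$. If $c$ is small enough, then $\theta\le s\le\frac12$. By the choice of $c_0$, there is a separated family of $M$ ladders with these parameters.

Let $V_i$ be the set of points of norm at most $s$ in a cubical lattice of spacing $\theta$ in $u_i^\perp$. Then $|V_i|\ge3$ and $|V_i|\ge c(s/\theta)^{m-1}$. After decreasing $c$, we get

$$|V_i|-1\ge\max\{2,\ c\,\varepsilon^{-(m-1)/2}/M\}.$$

Now apply (4.1) and (2.1). ∎

Take $\varepsilon=\sqrt m\,\delta$ and the largest admissible $M$. This gives the lower bound in the third row of Table 1, even for a method that is told $X_{\mathrm{shape}}$ exactly. The example can also be made to satisfy $\beta=0$. Replace each point by $k$ sufficiently close points of its cube, which preserves the long bars by Proposition 2.1.

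For a fixed odd degree $q=2M-1$, the theorem gives $\Omega(\delta^{-(m-1)(q+1)/4})$ bars, with a constant depending on $m$ and $q$. Thus the exponent in the bounds $\delta^{-O(mq)}$ must grow linearly with $mq$. The number of unavoidable bars exceeds the number of cubes already in degree $9$ in the plane, degree $7$ in $\mathbb R^3$, and degree $5$ in higher dimensions.

## 5. Application to the Design of Reductions

We give two variants of RCLA that approach the limit set by Theorem 4.9. Both retain the same cubes as RCLA, so $\alpha$ and $\beta$ are unchanged.

### 5.1. Random representatives

Theorem 4.6 allows the input to be adapted to the rounding map. To prevent this, we draw the representatives after the input is fixed, independently in different cubes.

The analysis compares an inner region that must be empty with a slightly larger outer region. This is the idea of witnesses and collectors, used for convex hulls in [12]. We apply it to a net of all convex bodies.

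**Lemma 5.1.** *Let $x_1,\dots,x_N\in\mathbb R^m$ and $0<\sigma\le1$. Let $y_1,\dots,y_N$ be independent, where the law $\mu_i$ of $y_i$ has density proportional to $e^{-|y-x_i|/\sigma}$ on $\mathbb R^m$. The expected number of free subsets of $\{y_1,\dots,y_N\}$ that are contained in $\mathcal D$ is at most*

$$N^{m+1}\exp\big(C\sigma^{-(m-1)/2}\big).$$

*Proof.* Almost surely the points are in general position. There are at most $N^m$ free sets with at most $m$ points, so it suffices to count the larger ones.

Put $\gamma=\sigma/(20m)$. By Proposition 2.2, the family of convex bodies $G$ with $\mathbb B\subseteq G\subseteq m(m+1)\mathbb B$ contains a $\gamma$-net $\mathcal N$ with $|\mathcal N|\le\exp(C\sigma^{-(m-1)/2})$.

Fix a regular simplex centered at the origin with inradius $1$, and hence circumradius $m$. For an ordered tuple $I$ of $m+1$ distinct indices, let $\Phi_I$ be the affine map that sends its vertices to the points $y_i$, $i\in I$. For $G\in\mathcal N$, put

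$$K^-=\Phi_I\big((1+\gamma)^{-2}G\big),\qquad K^+=\Phi_I\big((1+\gamma)G\big).$$

We first assign a pair $(I,G)$ to each free set $A\subset\mathcal D$ with $|A|\ge m+1$. Let $I$ index a simplex of largest volume with vertices in $A$. The barycentric coordinates of any point of $A$ with respect to this simplex are ratios of signed volumes, so they lie in $[-1,1]$. Hence $K_0=\Phi_I^{-1}(\operatorname{conv}A)$ lies between $\mathbb B$ and $m(m+1)\mathbb B$.

Choose $G\in\mathcal N$ within distance $\gamma$ of $K_0$. Both bodies contain $\mathbb B$, so $K_0\subseteq(1+\gamma)G$ and $G\subseteq(1+\gamma)K_0$. It follows that

$$K^-\subseteq\operatorname{int}\operatorname{conv}A\subseteq\mathcal D\qquad\text{and}\qquad A\subseteq K^+.$$

Since $A$ is free, no point $y_i$ lies in $K^-$.

Now fix $(I,G)$ and condition on the points $y_i$ with $i\in I$. This determines $K^-$ and $K^+$. If $K^-\not\subseteq\mathcal D$, no set is assigned to the pair. Otherwise, the number of assigned sets is at most $\prod_{i\notin I}w(y_i)$, where

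$$w=0\ \text{ on }K^-,\qquad w=2\ \text{ on }K^+\setminus K^-,\qquad w=1\ \text{ elsewhere}.$$

The body $K^+$ is the image of $K^-$ under the homothety with center $\Phi_I(0)\in K^-$ and ratio $\Lambda=(1+\gamma)^3\le1+\sigma/(5m)$. This homothety moves each point of $K^-$ by at most $(\Lambda-1)\sqrt m$. The logarithm of the density of $\mu_i$ is $(1/\sigma)$-Lipschitz. A change of variables therefore gives

$$\mu_i(K^+)\le\Lambda^me^{(\Lambda-1)\sqrt m/\sigma}\mu_i(K^-)\le e^{2/5}\mu_i(K^-)\le2\mu_i(K^-).$$

Hence $\mathbf E\,w(y_i)=1+\mu_i(K^+)-2\mu_i(K^-)\le1$ for $i\notin I$. By independence, the expected number of sets assigned to $(I,G)$ is at most $1$. There are at most $N^{m+1}|\mathcal N|$ pairs. ∎

Set

$$\sigma=\frac{\delta}{4(m+1)\log(1/\delta)}.$$

In each retained cube $Q$, independently draw one point with density proportional to $e^{-|y-x_Q|/\sigma}$ on $Q$. Denote the resulting set by $X^{r}_{\delta,k}$.

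**Theorem 5.2.** *For every finite $X\subset\mathcal D$ and every $k\geq1$, both $\log\mathbf E\,T(X^r_{\delta,k})$ and $\mathbf E\,h(X^r_{\delta,k})$ are at most*

$$C\big(\delta^{-1}\log\delta^{-1}\big)^{(m-1)/2}.$$

*In the noise model, $X^r_{\delta,k}$ satisfies (1.1) with probability at least $1-\alpha-\beta$.*

*Proof.* First draw the points as in Lemma 5.1, around the $N\le\delta^{-m}$ retained centers and without restriction to the cubes. The variable $|y_i-x_i|/\sigma$ has the Gamma distribution with shape $m$ and scale $1$. Thus $\mathbf E\,e^{|y_i-x_i|/(2\sigma)}=2^m$, and

$$\mathbf P\big(|y_i-x_i|\ge\delta/2\big)\le2^me^{-\delta/(4\sigma)}=2^m\delta^{m+1}.$$

With probability at least $1-2^m\delta\ge\frac12$, every point stays in its cube. Conditioned on this event, the points have the law of $X^r_{\delta,k}$. Lemma 5.1 gives

$$\mathbf E\,|F(X^r_{\delta,k})|\le2\delta^{-m(m+1)}\exp\big(C\sigma^{-(m-1)/2}\big).$$

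The two bounds follow from Lemma 3.2 and Jensen's inequality. The last statement follows from (3.1), because the output has one point in each retained cube. ∎

### 5.2. Rounding in a maximum norm

The logarithm can be removed if the output need not be Euclidean. Let $0<\varepsilon\le1$. Let $U$ be a $\sqrt{\varepsilon/\sqrt m}$-net of the unit sphere with $|U|\le C\varepsilon^{-(m-1)/2}$. Define

$$f_\varepsilon:\mathcal D\to\mathbb R^U,\qquad f_\varepsilon(y)=\big(\varepsilon\lfloor\langle y,u\rangle/\varepsilon\rfloor\big)_{u\in U},$$

and give $\mathbb R^U$ the maximum norm.

Approximating the Euclidean norm by a net of directions is standard, and grids in the maximum norm were used for Vietoris–Rips approximation in [10]. Our count by bounding boxes is modeled on the description of Betti numbers of monomial ideals by least common multiples [14]. What makes it effective here is that few boxes occur, since each one comes from a convex subset of $\mathbb R^m$.

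**Lemma 5.3.** *For every nonempty finite $Y\subset\mathcal D$, the space $Y'=f_\varepsilon(Y)$ satisfies*

$$d_{GH}(Y,Y')\le\varepsilon,\qquad T(Y')\le\exp\big(C\varepsilon^{-(m-1)/2}\big),\qquad h(Y')\le C\varepsilon^{-(m-1)/2}.$$

*Proof.* If $|v|\le\sqrt m$, the choice of $U$ gives $|v|-\varepsilon/2\le\max_{u\in U}|\langle v,u\rangle|\le|v|$. Rounding changes each difference of coordinates by less than $\varepsilon$. So $f_\varepsilon$ changes distances by at most $3\varepsilon/2$, which proves the first inequality.

Put $L=|U|$. The *box* of a nonempty subset of $Y'$ is the smallest product of closed intervals that contains it. The diameter of the subset is the length of the longest side of its box.

We count the boxes. For $A\subseteq Y$, the box of $f_\varepsilon(A)$ is obtained by rounding down the minimum and the maximum of each function $\langle\cdot,u\rangle$ on $\operatorname{conv}A$. If $\operatorname{conv}A$ is within Hausdorff distance $\varepsilon$ of a given convex set, each of these $2L$ rounded values has at most three possibilities. By Proposition 2.2, there are at most $9^L\exp(C\varepsilon^{-(m-1)/2})$ boxes.

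List the boxes as $P_1,P_2,\dots$ in increasing order of their longest side, breaking ties by the sum of the side lengths. Let $K_j$ consist of the subsets whose box is among $P_1,\dots,P_j$, and put $K_0=\varnothing$. A box precedes every box that properly contains it. Hence the $K_j$ are simplicial complexes, and they refine the Vietoris–Rips filtration. The exact sequence of a pair bounds the number of classes born at each step, so

$$|B_q(Y')|\le\sum_j\dim H_q(K_j,K_{j-1}).$$

Let $\Delta$ be the full simplex on $Y'\cap P_j$. Let $\Gamma\subset\Delta$ consist of the subsets whose box is strictly smaller than $P_j$. The pairs $(K_j,K_{j-1})$ and $(\Delta,\Gamma)$ have the same relative chain complex. If $\Gamma$ is empty, its homology is one-dimensional and lies in degree $0$. Otherwise $H_q(\Delta,\Gamma)\cong\widetilde H_{q-1}(\Gamma)$.

A subset belongs to $\Gamma$ exactly when it fails to attain one of the $2L$ endpoints that define $P_j$. Thus $\Gamma$ is a union of at most $2L$ faces of $\Delta$. By the nerve theorem, it is homotopy equivalent to a complex on at most $2L$ vertices. Therefore $H_*(K_j,K_{j-1})$ has total dimension at most $4^L$ and vanishes above degree $2L$. Summing over the boxes completes the proof. ∎

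**Theorem 5.4.** *Let $\varepsilon=\sqrt m\,\delta/2$. For every finite $X\subset\mathcal D$ and every $k\geq1$, the space $Y=f_\varepsilon(X^c_{\delta,k})$ has at most $|X^c_{\delta,k}|$ points, and both $\log T(Y)$ and $h(Y)$ are at most $C\delta^{-(m-1)/2}$. In the noise model, $Y$ satisfies (1.1) with probability at least $1-\alpha-\beta$.*

*Proof.* The size bounds come from Lemma 5.3. On the event $\mathcal E$, that lemma and (3.1) give

$$d_{GH}(X_{\mathrm{shape}},Y)\le\tfrac12\sqrt m\,\delta+\varepsilon=\sqrt m\,\delta.$$

Now apply Proposition 2.1. ∎

Together with Theorem 4.9, this proves the third row of Table 1. It also gives a statement that involves no algorithm.

**Corollary 5.5.** *Fix $m\ge2$ and let $\varepsilon\to0$. The largest number of Vietoris–Rips bars longer than $2\varepsilon$, counted over all degrees, of a finite subset of $\mathcal D$ is $\exp\Theta(\varepsilon^{-(m-1)/2})$. The highest degree in which such a bar can occur is $\Theta(\varepsilon^{-(m-1)/2})$.*

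*Proof.* The lower bounds follow from Theorem 4.9 with the largest admissible $M$. The upper bounds follow from Lemma 5.3, Proposition 2.1 and (2.1). ∎

## 6. Conclusion

The stability theorem for RCLA gives the same guarantee for every choice of representatives, but the worst-case size of the full barcode depends strongly on that choice. Data points give the exponent $m-1$. Centers give $m(m-1)/(m+1)$, which is optimal among fixed rounding maps. The limit for all methods of the same accuracy is $(m-1)/2$. By Corollary 5.5, almost all bars in the worst cases of the first two kinds have length at most $\delta$, so they lie below the accuracy of the reduction.

Our lower bounds apply to any computation that lists the bars or builds a filtered complex with these barcodes. They do not bound the running time of an algorithm that reports multiplicities in compressed form.

Two questions remain open. The first is whether some choice of one point in each retained cube removes the logarithmic factor from Theorem 5.2. The second is the exact exponent in a fixed degree $q$. For odd $q$, the worst-case number of bars longer than $\delta$ lies between the orders $\delta^{-(m-1)(q+1)/4}$, from Theorem 4.9, and $\delta^{-m(q+1)}$, from counting simplices on a grid.
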